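# THE LAST PREDICTION: A SQUARE-ROOT LAW FOR IN-CONTEXT LEARNING UNDER ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian accounts of in-context learning (ICL) describe a large language model (LLM) as a mixture over latent intentions. For an arbitrary prior, the known guarantees concern the loss averaged over all prompt lengths. A user sees only the prediction after the last demonstration, and guarantees for that prediction have required separated intentions or a limit on the size of the family. We remove these conditions. If label probabilities are bounded below, the risk of the last prediction is at most a constant times the square root of the average loss, for every prior and every demonstration distribution. This holds even when the posterior fails to find the intention.

The square root is sharp. With demonstration shift $\epsilon$, next-token error $\delta$ and prior mass $w$ near the task, the worst-case error after $n$ demonstrations has order $\sqrt\epsilon+\delta+\sqrt{\log(1/w)/n}$. With $d$ possible demonstrations and cumulative loss $L$, the worst-case risk has order $\min\{\sqrt{L/n},\,(L+L^{3/4}d^{1/4})/n\}$. Our method also gives a positive answer, under uniform integrability, to Barron's 1987 question of whether Bayes rules are consistent in information. Without a tail condition the answer is negative.

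## 1 INTRODUCTION

An LLM can perform a new task after reading a few input-output demonstrations (Brown et al., 2020). A leading explanation is that it performs Bayesian inference over a latent task (Xie et al., 2022). The *intention model* (Anonymous) asks what survives of this explanation when the LLM is imperfect and the demonstrations represent the task only approximately. Its no-free-lunch theorem bounds the ICL error in terms of these imperfections. The bound grows linearly with the number of demonstrations and has no matching lower bound.

Two kinds of argument are available for this question. The first shows that the posterior discards unrelated intentions. It needs assumptions on the entire intention family, and its conclusion can fail for rich families (Barron et al., 1999). The second uses the chain rule for relative entropy (Barron, 1987; Zhang et al., 2023). It needs only some prior mass near the task, but it controls only an average over prompt lengths. Neither says what an LLM with a vast, unknown family of intentions predicts after exactly $n$ demonstrations.

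Our **main contribution** is a sharp answer to this question.

- **A square-root law.** The risk of the last prediction is at most a constant times the square root of the average loss (Theorem 1). We assume no separation, identifiability, smoothness or entropy bound.
- **A sharp no-free-lunch theorem.** Demonstration shift and next-token error do not accumulate with $n$. Each can nevertheless cost the last prediction the square root of what it costs on average (Theorem 2).
- **The price of dimension.** With $d$ possible demonstrations, the worst-case risk has three regimes. In the middle one it grows as $d^{1/4}$ (Theorem 3).
- **Consistency without tests.** Under uniform integrability, positive prior mass on every Kullback–Leibler neighborhood makes the Bayes predictive density consistent (Theorem 4). The square-root law also extends to order-invariant LLMs with no latent variable (Theorem 5).

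## 2 PRELIMINARY

**Demonstration structure.** A demonstration is a pair $z=(x,y)\in\mathcal X\times\mathcal Y$. The prompt $S^n=(z_1,\dots,z_n)$ consists of independent draws from a law $q$. The test pair is one further draw, and we write $N=n+1$. All laws have jointly measurable densities with respect to a fixed product of $\sigma$-finite measures. Logarithms are natural, and $c,C$ are positive constants that depend only on their subscripts.

**In-context predictor.** An LLM assigns a law $p_M$ to sequences of demonstrations and predicts with $\hat p_n(y|x)=p_M(y|S^n,x)$.

**Definition 1 (Last-prediction risk and cumulative loss)** *With expectations taken under $q$,*

$$\mathcal E_n=\mathbb E\,\chi^2\big(q(\cdot|x)\,\|\,\hat p_n(\cdot|x)\big)=\mathbb E\,\frac{q(y|x)}{\hat p_n(y|x)}-1,\qquad R=\mathrm{KL}(q^{\otimes N}\|p_M).$$

Probability vectors satisfy $\|u-v\|_2^2\le \mathrm{KL}(u\|v)\le\chi^2(u\|v)$, so $\mathcal E_n$ bounds both the squared error and the excess log-loss. The chain rule gives

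$$\frac1N\sum_{t=0}^{n}\mathbb E\,\mathrm{KL}\big(q(\cdot|x)\,\|\,\hat p_t(\cdot|x)\big)\le \frac RN. \tag{1}$$

For the single term $t=n$, Eq. 1 gives only the bound $R$, which does not decrease with $n$.

## 3 SETUP OF INTENTION MODEL

### 3.1 FORMALIZING AN IMPERFECT LLM

Each intention $\theta\in\Theta$ has a true demonstration law $q_\theta$. The LLM holds its own version $p_\theta$ of that law and its own prior $\pi$. As in Anonymous, delimiters make demonstrations independent given the intention:

$$p_M(z_1,\dots,z_N)=\int_\Theta\prod_{i=1}^N p_\theta(z_i)\,\pi(d\theta). \tag{2}$$

The set $\Theta$ and the prior $\pi$ are arbitrary. Within a demonstration, $p_\theta$ may be a hidden Markov model or any other law. The demonstration law $q$ need not belong to the family.

Restricting Eq. 2 to a set $A\subseteq\Theta$ and applying Jensen's inequality gives the classical bound

$$R\le\log\frac1{\pi(A)}+N\sup_{\theta\in A}\mathrm{KL}(q\|p_\theta). \tag{3}$$

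### 3.2 ASSUMPTION

**Assumption 1 (Label Floor)** *There is $B\ge1$ such that $q(y|x)\le B\,p_\theta(y|x)$ for all $\theta,x,y$.*

This holds with $B=1/\gamma$ if every label has probability at least $\gamma$ under every $p_\theta$. The token and hidden-state priors of Anonymous impose such a floor on the true intentions. An LLM whose error is smaller than that floor inherits one.

The next assumption is used only in Theorem 2, where it expresses our bound in the parameters of the intention model. Let $\theta_g$ be the ground-truth intention, let $q_g=q_{\theta_g}$, and put $\Theta_\epsilon=\{\theta:\mathrm{KL}(q_\theta\|q_g)\le\epsilon\}$.

**Assumption 2 (Three Factors)** *The label set is finite, all laws share one input distribution, and $p_\theta(y|x)\ge\gamma$ everywhere. At each $x$, the most likely label $y_g(x)$ under $q_g$ leads every other label by at least $\Delta>0$. Moreover:*

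*i) (demonstration shift) $\mathrm{KL}(q\|q_g)\le\epsilon$;*

*ii) (next-token error) $|p_\theta(y|x)-q_\theta(y|x)|\le\delta$ for $\theta\in\Theta_\epsilon$;*

*iii) (prior mass) $\pi(\Theta_\epsilon)\ge w$.*

## 4 EXPLAINING THE LAST PREDICTION

### 4.1 TARGET OVERVIEW

Under these assumptions the LLM need not infer the intention. Let inputs be uniform on a very large set and let labels be fair signs. Give prior mass $w$ to this law. Spread the remaining mass uniformly over the *decoys*

$$p_\theta(y|x)=\tfrac12\big(1+\tfrac12\theta(x)y\big),\qquad \theta:\mathcal X\to\{\pm1\}.$$

Until an input repeats, the posterior mass of the true law stays at $w$, although every decoy is far from it. The prediction at a new input is still correct, because the decoys cancel.

A general theorem must therefore rule out a failure of this cancellation. We show that such a failure is visible in the demonstrations. When the last prediction is poor, an intention drawn from the posterior fits the observed labels worse than it would fit its own samples. That is a rare event under the LLM's joint law, so it forces a large cumulative loss.

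### 4.2 THE SQUARE-ROOT LAW

**Two joint laws.** Under $\mathbb M$, draw $\theta\sim\pi$ and then $z_{1:N}\sim p_\theta^{\otimes N}$. Under $\mathbb J$, draw $z_{1:N}\sim q^{\otimes N}$ and then $\theta$ from the LLM's posterior. The conditional law of $\theta$ is the same in both, so $\mathrm{KL}(\mathbb J\|\mathbb M)=R$. We may assume $R<\infty$.

**Misfit.** Define

$$\phi_\theta(z)=\frac{q(y|x)}{p_\theta(y|x)}-1,\qquad v(\theta)=\mathbb E_{z\sim p_\theta}\,\phi_\theta(z)^2 .$$

Under $\mathbb M$ and given $\theta$, the variables $\phi_\theta(z_i)$ are independent and centered, with variance $v(\theta)\le B$. Under $\mathbb J$, their mean is exactly the risk (Proposition 2):

$$\mathcal E_n=\mathbb E_{\mathbb J}\,\frac1N\sum_{i=1}^N\phi_\theta(z_i). \tag{4}$$

Comparing the two laws gives (Proposition 3)

$$\mathcal E_n\le 2\sqrt{\frac RN\,\mathbb E_{\mathbb J}v(\theta)}+\frac{BR}N. \tag{5}$$

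Substituting $v\le B$ proves our first result.

**Theorem 1 (Square-root law)** *Under Assumption 1, for every prior and every $n\ge0$,*

$$\mathcal E_n\le 2\sqrt{\frac{BR}{N}}+\frac{BR}{N}.$$

The square root cannot be removed, even for classification with a constant margin.

**Theorem 2 (Sharp no-free-lunch theorem)** *Let*

$$\eta=\sqrt\epsilon+\delta+\sqrt{\frac{\log(1/w)}n},\qquad \mathrm{Err}_n=\Pr\Big[\arg\max_y\hat p_n(y|x)\ne y_g(x)\Big].$$

*(a) Under Assumption 2, $\mathbb E\,\mathrm{KL}(q_g(\cdot|x)\|\hat p_n(\cdot|x))\le C_\gamma\eta$ and $\mathrm{Err}_n\le C_\gamma\eta/\Delta^2$. The average of $\mathrm{Err}_0,\dots,\mathrm{Err}_n$ is at most $C_\gamma\eta^2/\Delta^2$.*

*(b) Let $n$, $\epsilon\ge0$, $\delta\ge0$ and $w\le\frac12$ satisfy $45/\sqrt n\le\eta\le\frac12$. There is a finite intention model satisfying Assumption 2 with $\gamma=\frac18$ and $\Delta=\frac14$ for which $\mathrm{Err}_n\ge c\eta$.*

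The lower bound keeps only a random subset of the decoys. The subset is large enough to outweigh the true intention, yet small enough that one decoy sometimes dominates the others. The proof is in Appendix C.

### 4.3 THE PRICE OF DIMENSION

Theorem 2(b) uses many possible inputs. When there are fewer, repeated inputs expose the decoys and reduce $\mathbb E_{\mathbb J}v(\theta)$ in Eq. 5. Put

$$\Psi(L,N,d)=\min\left\{\sqrt{\frac LN},\ \frac{L+L^{3/4}d^{1/4}}N\right\}.$$

**Theorem 3 (Three regimes)** *(a) Under Assumption 1, if $|\mathcal X\times\mathcal Y|\le 2d$ and $\max\{R,1\}\le L\le N$, then $\mathcal E_n\le CB\,\Psi(L,N,d)$.*

*(b) Let $d\ge1$ and $L_0\le L\le N$, where $L_0$ is an absolute constant. There is a finite intention model with $d$ inputs, two labels, label probabilities in $[\frac14,\frac34]$, and prior mass $e^{-L}$ on $q$ itself, such that $R\le L$ and*

$$\mathcal E_n\ge\mathbb E\,\mathrm{KL}\big(q(\cdot|x)\|\hat p_n(\cdot|x)\big)\ge c\,\Psi(L,N,d).$$

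For constant $B$ and $L_0\le L\le N$, the worst-case risk is therefore determined up to constant factors:

| Number of inputs | Worst-case last-prediction risk |
|---|---|
| $d\le L$ | $L/N$ |
| $L\le d\le N^2/L$ | $L^{3/4}d^{1/4}/N$ |
| $d\ge N^2/L$ | $\sqrt{L/N}$ |

Each entry is the geometric mean of two familiar rates. One is the average loss $L/N$. The other is $\min\{1,(L+\sqrt{dL})/N\}$, the squared distance at which $q$ can be tested against all alternatives with error probability $e^{-L}$.

### 4.4 RELAXING THE ASSUMPTIONS

**The floor.** Consider density estimation, where there are no inputs and $\hat p_n$ is the Bayes predictive density. The prior *supports* $q$ if $\pi\{\theta:\mathrm{KL}(q\|p_\theta)<t\}>0$ for every $t>0$. Barron (1987) showed that the running average of $\mathbb E\,\mathrm{KL}(q\|\hat p_n)$ then tends to zero. He asked whether the sequence itself does.

**Theorem 4 (Consistency in information)** *(a) Suppose that $\pi$ supports $q$ and that*

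$$\omega(B):=\sup_\theta\int q\,\log_+\frac{q}{Bp_\theta}\longrightarrow0\quad\text{as }B\to\infty.$$

*Then $\mathbb E\,\mathrm{KL}(q\|\hat p_n)\to0$.*

*(b) There are a density $q$ and a prior supporting it with $\limsup_n\mathbb E\,\mathrm{KL}(q\|\hat p_n)=\infty$.*

The condition in (a) is uniform integrability of $\log_+(q/p_\theta)$ under $q$. It allows families of infinite metric entropy.

**The mixture form.** Eq. 2 can be replaced by order invariance within a finite context window.

**Theorem 5 (Order-invariant LLMs)** *Let $\mathcal X$ be countable, $\mathcal Y$ finite and $T>N$. Let $p_M$ be any permutation-invariant law on $T$ demonstrations. Suppose that $q(y|x)\le B\,p_M(y|z_1,\dots,z_{T-1},x)$ whenever the right side is defined. Then*

$$\mathcal E_n\le B\sqrt{\frac{2R}{\min\{N,\,T-N\}}}.$$

Some room in the window is necessary. For fair signs and $T=N$, the law $p_M(y_{1:N})=2^{-N}(1+\frac12\prod_iy_i)$ has $R<1$ and $\mathcal E_n=\frac13$ for every $n$.

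### 4.5 EXPLAINING ICL UNDER MODIFIED DEMONSTRATIONS

Anonymous leaves mixed intentions and random label transformations open. In the setting of Assumption 2, our results give the following answers.

**Mixed intentions.** Suppose that each label comes, independently with probability $\rho$, from another intention or a random relabeling. Then $q=(1-\rho)q_g+\rho q'$ for some $q'$. If $q_g(y|x)\ge\gamma$, we may take $\epsilon=2\rho^2/\gamma$. The contribution to the error is $O(\rho)$ at every prompt length and $O(\rho^2)$ on average. The shifted demonstrations in Theorem 2(b) have this form, so order $\rho$ can occur.

**Injected demonstrations.** Inserting $j$ fixed demonstrations anywhere in the prompt amounts to changing the prior. The new prior gives $\Theta_\epsilon$ mass at least $\gamma^jw$. Theorem 2(a) therefore holds with $\log(1/w)$ increased by $j\log(1/\gamma)$.

**Flipped labels.** For an external transition matrix $\mathcal T$, apply Theorem 2 to the intention $\mathcal T\theta_g$, whose neighborhood has some prior mass $w_{\mathcal T}$. When $\epsilon=\delta=0$, the error is below $t$ for all $n\ge C_{\gamma,\Delta}\log(1/w_{\mathcal T})/t^2$. This holds however the rest of the prior favors the original labels.

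## 5 RELATED WORK

**Bayesian explanations of ICL.** Xie et al. (2022) obtain asymptotically optimal predictions under a distinguishability condition. Wies et al. (2023) give finite-sample bounds for separated tasks whose prior weights are bounded below. Both allow dependence across demonstrations, which Eq. 2 excludes. Zhang et al. (2023) bound regret averaged over prompt lengths, and Jeon et al. (2024) also average over tasks. Lin & Lee (2024) show that the risk for a fixed task can rise before it falls. To our knowledge, Theorem 1 is the first vanishing bound on the last prediction that depends on the prior only through the cumulative loss.

**Bayesian consistency.** Eqs. 1 and 3 go back to Barron (1987). Results at a fixed sample size usually pass through posterior concentration, using tests or entropy bounds (Schwartz, 1965; Ghosal et al., 2000) or summability of square roots of prior masses (Walker, 2004). Tempered posteriors avoid these conditions by changing the predictor (Walker & Hjort, 2001; Zhang, 2006). The example in Sec. 4.1 follows Barron et al. (1999); see also Grünwald & Langford (2007). Theorem 4(b) is in the same spirit, and we claim no priority for the existence of such a counterexample.

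**Tools.** Eq. 4 uses the harmonic-mean formula for leave-one-out prediction (Gelfand & Dey, 1994). Our change of measure is the one used in information-theoretic generalization bounds (Russo & Zou, 2016), with the LLM's own joint law as reference. The rate in Appendix B is familiar from identity testing (Diakonikolas et al., 2018; Daskalakis et al., 2018), and we prove the version we need. The decoys form a random energy model near its freezing point (Derrida, 1981). Theorem 5 adapts classical ghost-sample symmetrization by letting the LLM generate the ghost sample.

## 6 LIMITATION

**Order sensitivity** is not covered. In particular, the error in $p_\theta$ may not depend on earlier demonstrations. Some restriction is unavoidable, since an unrestricted LLM can be wrong at one chosen position while adding only a constant to $R$.

**The lower bounds are worst-case.** The priors in Theorems 2(b) and 3(b) depend on $n$. We report no experiments and do not claim that trained transformers have such priors.

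**Test inputs** follow the same distribution as demonstration inputs. We do not bound the error at each individual input.

## 7 CONCLUSION

A Bayesian in-context learner can predict well without identifying the intention. Given a floor on label probabilities, small average loss forces an accurate last prediction under any prior. The price is a square root in general, and Theorem 3 determines how that price falls when the set of inputs is small.

## REFERENCES

Anonymous. Intention model: A novel explanation for in-context learning. Manuscript.

A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 1987.

A. Barron, M. Schervish, L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 1999.

T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.

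B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

A. Gelfand, D. Dey. Bayesian model choice: Asymptotics and exact calculations. *JRSS B*, 1994.

S. Ghosal, J. Ghosh, A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 2000.

P. Grünwald, J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 2007.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

H. J. Jeon, J. D. Lee, Q. Lei, B. Van Roy. An information-theoretic analysis of in-context learning. arXiv:2401.15530, 2024.

Z. Lin, K. Lee. Dual operating modes of in-context learning. *ICML*, 2024.

D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

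L. Schwartz. On Bayes procedures. *Z. Wahrscheinlichkeitstheorie*, 1965.

S. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 2004.

S. Walker, N. Hjort. On Bayesian consistency. *JRSS B*, 2001.

N. Wies, Y. Levine, A. Shashua. The learnability of in-context learning. arXiv:2303.07895, 2023.

S. M. Xie, A. Raghunathan, P. Liang, T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

Y. Zhang, F. Zhang, Z. Yang, Z. Wang. What and how does in-context learning learn? arXiv:2305.19420, 2023.

## A SOME PROPOSITIONS

**Proposition 1 (Donsker–Varadhan).** For probability laws $\mathbb J,\mathbb M$ and any $\mathbb J$-integrable $F$,

$$\mathbb E_{\mathbb J}F\le\mathrm{KL}(\mathbb J\|\mathbb M)+\log\mathbb E_{\mathbb M}e^F.$$

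Proof: Apply Jensen's inequality to $\mathbb E_{\mathbb J}\log\big(e^F/(d\mathbb J/d\mathbb M)\big)$. ∎

**Proposition 2.** Under Assumption 1, Eq. 4 holds.

Proof: Almost surely $q(y_N|x_N)>0$, and then $p_\theta(y_N|x_N)>0$ for every $\theta$. Cancelling this factor from the posterior gives

$$\int\frac{q(y_N|x_N)}{p_\theta(y_N|x_N)}\,\pi(d\theta|z_{1:N})=q(y_N|x_N)\,\frac{p_M(z_{1:n},x_N)}{p_M(z_{1:N})}=\frac{q(y_N|x_N)}{\hat p_n(y_N|x_N)}.$$

Hence $\mathbb E_{\mathbb J}\phi_\theta(z_N)=\mathcal E_n$. The law $\mathbb J$ is invariant under permutations of $z_1,\dots,z_N$, so the same holds at every index. ∎

**Proposition 3.** Under Assumption 1, Eq. 5 holds.

Proof: Under $p_\theta$, the variable $1+\phi_\theta$ has mean one and lies in $[0,B]$. Thus $v(\theta)\le B$. Let $0<\lambda\le1/B$. Since $e^t\le1+t+t^2$ for $t\le1$, we have $\mathbb E_{p_\theta}e^{\lambda\phi_\theta}\le e^{\lambda^2v(\theta)}$. Therefore

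$$F=\lambda\sum_i\phi_\theta(z_i)-\lambda^2Nv(\theta)$$

satisfies $\mathbb E_{\mathbb M}e^F\le1$. Write $a=R/N$ and $\bar v=\mathbb E_{\mathbb J}v(\theta)$. Propositions 1 and 2 give $\mathcal E_n\le a/\lambda+\lambda\bar v$.

If $a=0$, let $\lambda\to0$. If $0<aB^2\le\bar v$, take $\lambda=\sqrt{a/\bar v}$. Otherwise take $\lambda=1/B$ and use $\bar v/B\le\sqrt{a\bar v}$. ∎

## B INTENTION ERROR ON A FINITE SPACE

**Proposition 4.** Suppose that there are at most $2d$ possible demonstrations and that $L\ge\max\{R,1\}$. Let

$$D(\theta)=\sum_z\frac{(q(z)-p_\theta(z))^2}{q(z)+p_\theta(z)},$$

with $0/0=0$. Then $N\,\mathbb E_{\mathbb J}D(\theta)\le C(L+\sqrt{dL})$.

Proof: Fix $\lambda\in(0,1]$.

**The statistic.** Let $N_+,N_-$ be independent Poisson variables of mean $N/4$. Draw $N_+$ points from $p_\theta$ and mark them $+1$. Draw $N_-$ points from $q$ and mark them $-1$. At each $z$, list the marks in random order and put

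$$a=Nq(z)/4,\qquad b=Np_\theta(z)/4,\qquad s=a+b,\qquad \mu=(b-a)/s.$$

Sites with $s=0$ can be ignored. The number of marks at $z$ is Poisson with mean $s$. Given this number, the marks are independent with mean $\mu$. Different sites are independent.

Let $k$ be half the number of marks at $z$, rounded down. Let $A$ and $A'$ be the sums of the first $k$ and the next $k$ marks. Put $U_z=AA'/k$, with $U_z=0$ if $k=0$. Finally, set

$$\rho_z=\frac{\lambda}{32\max\{\lambda,\min(a,1)\}}\le\frac1{32},\qquad U=\sum_z\rho_zU_z .$$

The weights $\rho_z$ do not depend on $\theta$.

**One site.** Write $\rho=\rho_z$ and condition on $k\ge1$. Write $A'=k\mu+\sqrt k\,\xi$, so that $\xi$ is 1-sub-Gaussian. Hoeffding's lemma applied to $A$ gives

$$\mathbb E[e^{-\rho U_z}|k,A']\le e^{-\rho\mu A'+\rho^2A'^2/(2k)}\le e^{-\rho k\mu^2+\rho^2k\mu^2}\,e^{-\rho\mu\sqrt k\,\xi+\rho^2\xi^2}.$$

By Cauchy–Schwarz, the last factor has mean at most $e^{\rho^2k\mu^2}(1-4\rho^2)^{-1/4}$. Thus $\mathbb E[e^{-\rho U_z}|k]\le e^{2\rho^2-\rho k\mu^2/2}$. If $s>4a$, then $\mu>\frac12$, so $2\rho^2\le\rho k\mu^2/4$. For all $k\ge0$ we obtain

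$$\mathbb E[e^{-\rho U_z}|k]\le \exp\big(2\rho^2\mathbb 1\{k\ge1,\ s\le4a\}\big)\cdot\exp(-\rho k\mu^2/4).$$

One factor is nondecreasing in $k$ and the other is nonincreasing. The mean of their product is therefore at most the product of their means.

If $s\le4a$, then $\Pr(k\ge1)\le8\min(a,1)^2$. So the first factor has mean at most $1+32\rho^2\min(a,1)^2\le e^{\lambda^2}$.

For the second factor we use

$$\mathbb Ee^{-tk}\le\exp\big(-ts\min(s,1)/44\big),\qquad 0\le t\le1 .$$

For $s\le1$, the bounds $\Pr(k\ge1)\ge s^2/(2e)$ and $1-e^{-t}\ge t/2$ give the stronger estimate $\exp(-ts^2/(4e))$. For $s>1$, split the Poisson variable into $\lceil s\rceil$ independent parts with means in $[\frac12,1]$. Apply the stronger estimate to each part and use superadditivity of $j\mapsto\lfloor j/2\rfloor$.

If $s\ge\lambda$, then $\rho\min(s,1)\ge\lambda/32$. If $s<\lambda$, then $\lambda s\mu^2\le\lambda^2$. In both cases,

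$$\mathbb Ee^{-\rho U_z}\le\exp(2\lambda^2-c_0\lambda s\mu^2),\qquad c_0=1/5632.$$

Since $\sum_zs\mu^2=ND(\theta)/4$, multiplying over sites gives

$$\mathbb Ee^{-U}\le\exp\big(4\lambda^2d-c_0\lambda ND(\theta)/4\big). \tag{6}$$

**Change of measure.** Use $z_1,\dots,z_{N_+}$ as the points marked $+1$. Let $\tilde U=U$ if $N_+\le N$, and $\tilde U=0$ otherwise. Adjoin the remaining independent randomness to both $\mathbb J$ and $\mathbb M$. Their divergence is unchanged.

Put $F=-\tilde U+c_0\lambda ND(\theta)/4$. A Chernoff bound gives $\Pr(N_+>N)\le e^{-N/2}$. Together with $D\le2$ and Eq. 6, this yields $\mathbb E_{\mathbb M}e^F\le2e^{4\lambda^2d}$.

Under $\mathbb J$ the data are drawn from $q$. If we extend them to an infinite sample, $U$ has mean zero and $|U|\le N_++N_-$. Cauchy–Schwarz then gives $|\mathbb E_{\mathbb J}\tilde U|\le Ne^{-N/4}\le2$. By Proposition 1,

$$c_0\lambda N\,\mathbb E_{\mathbb J}D(\theta)/4\le R+3+4\lambda^2d.$$

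Take $\lambda=\min\{1,\sqrt{L/d}\}$. ∎

## C PROOF OF THEOREM 2

### C.1 UPPER BOUND

Let $\|u-v\|^2=\mathbb E_x\|u(\cdot|x)-v(\cdot|x)\|_2^2$. The floor implies $|\mathcal Y|\le1/\gamma$. For $\theta\in\Theta_\epsilon$, the triangle inequality through $q_g$ and $q_\theta$ gives

$$\mathrm{KL}(q\|p_\theta)\le\gamma^{-1}\|q-p_\theta\|^2\le3\gamma^{-1}(2\epsilon+\delta^2/\gamma).$$

By Eq. 3, $R/N\le C_\gamma\eta^2$. Theorem 1 with $B=1/\gamma$ gives $\mathcal E_n\le C_\gamma(\eta+\eta^2)$. Since $\hat p_n\ge\gamma$,

$$\mathbb E\,\mathrm{KL}(q_g(\cdot|x)\|\hat p_n(\cdot|x))\le\mathbb E\sum_y\frac{(q_g(y|x)-\hat p_n(y|x))^2}{\hat p_n(y|x)}\le2\mathcal E_n+\frac{2\epsilon}\gamma .$$

The left side is also at most $\log(1/\gamma)$, so it is at most $C_\gamma\eta$ for every $\eta$.

A wrong label at $x$ forces $\|q_g(\cdot|x)-\hat p_n(\cdot|x)\|_2^2\ge\Delta^2/2$. Markov's inequality now bounds $\mathrm{Err}_n$. By Eq. 1, the average of $\mathbb E\|q_g-\hat p_t\|^2$ over $0\le t\le n$ is at most $2R/N+2\epsilon$. This bounds the average error. ∎

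### C.2 LOWER BOUND

**Construction.** Let inputs be uniform on $10N^2$ points, and let the labels be $1,2,3$. For $|a|\le\frac12$ put

$$\nu_a=\Big(\frac{1+a}2,\ \frac{1-a}4,\ \frac{1-a}4\Big).$$

Assign sign $+1$ to label 1 and sign $-1$ to the other two labels.

Demonstration labels follow $\nu_0$, so their signs are fair. The true law of $\theta_g$ is $\nu_{\sqrt\epsilon}$. The LLM's version of it is $\nu_b$, where $b=\sqrt\epsilon+\delta$, and has prior mass $w$. The remaining mass is divided equally among $K$ decoys $\theta_1,\dots,\theta_K$, which are independent uniformly random sign functions on the inputs. Decoy $j$ has label law $\nu_{\theta_j(x)/2}$, and the LLM models it exactly.

Assumption 2 holds with $y_g\equiv1$. Every prediction has the form $\nu_a$, and it is wrong if $a<-\frac13$.

**Choice of $K$.** Put $L=\log(1/w)+nb^2$ and $\ell=L/1000$. Then $n\eta^2/2\le L\le n\eta^2$, so $1\le\ell\le n/4000$.

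A decoy that agrees with $k$ of the $n$ observed signs has likelihood ratio $\Lambda(k)=3^k2^{-n}$ relative to $q$. Let $P$ and $f$ be the mass functions of $\mathrm{Bin}(n,\frac12)$ and $\mathrm{Bin}(n,\frac34)$, so that $f=\Lambda P$. Set

$$\kappa=\lfloor3n/4-\sqrt{\ell n}\rfloor,\qquad F=\sum_{k\le\kappa}f(k),\qquad K=\Big\lceil\frac{\Lambda(\kappa)}{4F}\Big\rceil .$$

Since $F\le\Lambda(\kappa)$, we have $K\le2\Lambda(\kappa)/F$. We need three binomial estimates:

$$F\ge e^{-49\ell},\qquad \frac{f(\kappa)}F\ge\sqrt{\frac\ell n},\qquad \sum_{k>\kappa}P(k)\le\frac F{\Lambda(\kappa)}. \tag{7}$$

- For the first, sum the Stirling bound $f(k)\ge(2n)^{-1/2}\exp(-\frac{16}{3n}(k-\frac{3n}4)^2)$ over $\kappa-\sqrt n<k\le\kappa$.
- For the second, note that $f(k-1)/f(k)=k/(3(n-k+1))\le1-\sqrt{\ell/n}$ for $k\le\kappa$, and sum the geometric series.
- For the third, $P(k+1)/P(k)\le\frac12$ for $k\ge\kappa\ge2n/3$. The sum is therefore at most $P(\kappa)=f(\kappa)/\Lambda(\kappa)$.

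**Typical prompts.** Let $\Lambda_g$ be the likelihood ratio of the LLM's version of $\theta_g$. Since $\frac12(\sqrt{1+b}+\sqrt{1-b})\le e^{-b^2/8}$, we have $\mathbb E\sqrt{w\Lambda_g}\le e^{-L/8}$. With probability at least $0.8$, all $N$ inputs are distinct and

$$w\Lambda_g\le100e^{-L/4}\le F/4\le(1-w)\Lambda(\kappa)/K. \tag{8}$$

Fix such a prompt and its test input $x$. Over the choice of decoys, the agreement counts $k_j$ are independent with law $P$. The signs $\theta_j(x)$ are fair and independent of these counts.

**One decoy dominates.** Let $E_j$ be the event that:

- $k_j=\kappa+3$ and $\theta_j(x)=-1$;
- $k_i\le\kappa$ for every $i\ne j$;
- $\sum_{i\ne j}\Lambda(k_i)\mathbb 1\{k_i\le\kappa\}\le\Lambda(\kappa)$.

The second condition fails with probability at most $\frac14$, by Eq. 7. So does the third, by Markov's inequality, since the sum has mean $(K-1)F\le\Lambda(\kappa)/4$. Also $f(\kappa+3)\ge f(\kappa)$, so $P(\kappa+3)\ge f(\kappa)/(27\Lambda(\kappa))$. The events $E_j$ are disjoint, and hence

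$$\Pr\Big(\bigcup_jE_j\Big)\ge\frac K4\cdot\frac{f(\kappa)}{27\Lambda(\kappa)}\ge\frac1{432}\sqrt{\frac\ell n}.$$

On $E_j$, Eq. 8 shows that decoy $j$ has posterior mass at least $\frac{27}{29}$. The prediction is then $\nu_a$ with $a\le-\frac{25}{58}<-\frac13$, which is wrong. So $\mathrm{Err}_n\ge c\eta$ on average over the decoys, and some fixed choice of decoys attains this bound. ∎

## D PROOF OF THEOREM 3

### D.1 UPPER BOUND

Let $H^2(u,v)=\sum(\sqrt u-\sqrt v)^2$, and put $\tilde q(x,y)=p_\theta(x)q(y|x)$. Assumption 1 gives $v(\theta)\le(1+\sqrt B)^2H^2(\tilde q,p_\theta)$.

The distance $H(\tilde q,q)$ equals the Hellinger distance between the two input marginals, so it is at most $H(q,p_\theta)$. By the triangle inequality,

$$v(\theta)\le16B\,H^2(q,p_\theta)\le16B\,D(\theta).$$

Eq. 5 and Proposition 4 give the second term of $\Psi$. Theorem 1 gives the first. ∎

### D.2 LOWER BOUND

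**Construction.** Take $L_0=10^8$ and $\ell=L/10^6\ge100$. Under $q$, the input is uniform on $d$ points and the label is a fair sign. Give $q$ prior mass $e^{-L}$, so that $R\le L$. Divide the rest equally among $K$ decoys

$$p_\theta(y|x)=\tfrac12(1+r\theta(x)y),\qquad \theta\in\{\pm1\}^d,\quad 0<r\le\tfrac12,$$

all with uniform inputs. Every prediction has the form $(1+ay)/2$ with $|a|\le\frac12$. Its KL risk $-\frac12\log(1-a^2)$ is at least $\frac38$ of its $\chi^2$ risk $a^2/(1-a^2)$. It therefore suffices to bound $\mathcal E_n$ from below.

Put $u=Nr^2$ and $h=\operatorname{artanh}r\in[r,1.1r]$. A decoy has score $V_\theta=\sum_{i\le N}\theta(x_i)y_i$ and likelihood ratio $\Lambda(V_\theta)$, where now $\Lambda(t)=e^{ht}/\cosh^Nh$. Its total misfit is

$$\sum_{i\le N}\phi_\theta(z_i)=\frac{r(Nr-V_\theta)}{1-r^2}. \tag{9}$$

The misfit of $q$ is zero. Since $\mathbb E\Lambda(V_\theta)=1$, Markov's inequality gives

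$$\Pr(V_\theta\ge t)\le1/\Lambda(t). \tag{10}$$

Integrating this tail gives $\mathbb E(V_\theta-Nr)_+\le1/(h\Lambda(Nr))$. Hence, whenever $K\le\Lambda(Nr)$, Eq. 4 implies

$$N\mathcal E_n\ge\mathbb E_{\mathbb J}\Big(\sum_i\phi_\theta(z_i)\Big)_+-\frac43. \tag{11}$$

**Few inputs: $d<10^{10}\ell$.** Here $\Psi\le11L/N$. Take the single decoy $\theta\equiv1$ and $u=\ell$. Eq. 11 applies because $\Lambda(Nr)\ge1$.

With probability at least $0.9$ we have $|V_\theta|\le4\sqrt N$. On this event Eq. 9 is at least $\ell/2$. Also $\Lambda(V_\theta)\ge e^{-2\ell}$, so the decoy has posterior mass at least $\frac12$. Therefore $N\mathcal E_n\ge0.2\ell-\frac43\ge cL$.

**Many inputs: $d\ge10^{10}\ell$.** Take $u=\min\{N/4,\sqrt{d\ell}\}$ and $s=\sqrt{\ell N}$. Then $10^5\ell\le u\le d$ and $hs\ge\sqrt{\ell u}\ge316\ell$. Choose

$$K=\lfloor\Lambda(Nr-s)/10\rfloor$$

decoys independently and uniformly. We claim that, with probability at least $0.9$ over the data,

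$$\alpha:=\mathbb E_{\theta\ \mathrm{uniform}}\big[\Lambda(V_\theta)\,\mathbb 1\{V_\theta\le Nr-2s\}\big]\ge e^{-301\ell}. \tag{12}$$

Assume the claim for now. It implies $\Lambda(Nr-2s)\ge e^{-301\ell}$, so $\Lambda(Nr-s)\ge e^{15}$ and $K\ge\Lambda(Nr-s)/20$.

Given the data, the average of the truncated likelihood ratio over the $K$ decoys has mean $\alpha$. Its variance is at most $\Lambda(Nr-2s)\alpha/K\le20e^{-316\ell}\alpha$. When Eq. 12 holds, Chebyshev's inequality shows that this average exceeds $\alpha/2$ with probability at least $0.9$. Since $\alpha/4\ge e^{-L}$, the decoys then hold at least half of the posterior.

By Eq. 10, with probability at least $0.9$ every decoy has $V_\theta<Nr-s$, and hence misfit at least $rs=\sqrt{\ell u}$. All three events occur together with probability at least $0.7$. By Eq. 11, some choice of decoys satisfies

$$N\mathcal E_n\ge0.35\sqrt{\ell u}-\tfrac43\ge c\min\{\sqrt{LN},\,L^{3/4}d^{1/4}\}.$$

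Since $d\ge L$ in this case, the right side is at least $cN\Psi$.

**Proof of Eq. 12.** Let $Y_x=\sum_{i:x_i=x}y_i$, $\sigma^2=\sum_xY_x^2$ and $W=\sum_xY_x^2(Y_x^2-1)\ge0$. Direct calculation gives

$$\mathbb E\sigma^2=N,\qquad \operatorname{Var}\sigma^2\le2N^2/d,\qquad \mathbb EW\le3N^2/d.$$

So with probability at least $0.9$ we have $|\sigma^2-N|\le7N/\sqrt d$ and $W\le60N^2/d$. Fix such data, and note that $\sigma^2\le2N$.

The log moment generating function of $V_\theta$ for uniform $\theta$ is $\Gamma(t)=\sum_x\log\cosh(tY_x)$. The function $g(t)=\log\cosh\sqrt t$ has the convex derivative $g'(t)=\sum_{j\ge1}(t+(j-\frac12)^2\pi^2)^{-1}$. Hence $g''\ge g''(0)=-\frac16$. For every integer $Y$,

$$g(Y^2h^2)-Y^2g(h^2)=Y^2\int_0^{h^2}\big(g'(Y^2t)-g'(t)\big)\,dt\ge-\frac{h^4}{12}Y^2(Y^2-1).$$

Sum over $x$, and use $Nh^2\le1.21u$ and $u^2\le d\ell$:

$$\Gamma(h)-N\log\cosh h\ge-\frac{7Nh^2}{2\sqrt d}-\frac{5N^2h^4}d\ge-12\ell. \tag{13}$$

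Put $r'=r-12\sqrt{\ell/N}>0$ and $h'=\operatorname{artanh}r'$. Then $0<h-h'\le16\sqrt{\ell/N}$. Tilt the uniform law of $\theta$ by $e^{h'V_\theta}$. Under the tilted law, $V_\theta$ has variance at most $\sigma^2\le2s^2$ and mean

$$\Gamma'(h')=\sum_xY_x\tanh(h'Y_x)\le r'\sigma^2\le Nr-12s+7\sqrt{Nu/d}\le Nr-5s.$$

With tilted probability at least $\frac12$, the score is within $2s$ of this mean, and hence below $Nr-2s$. Undoing the tilt and using $\Gamma''\le2N$, we get

$$\begin{aligned}\log(2\alpha)&\ge\Gamma(h')+(h-h')\big(\Gamma'(h')-2s\big)-N\log\cosh h\\&\ge\Gamma(h)-N\log\cosh h-N(h-h')^2-2s(h-h').\end{aligned}$$

By Eq. 13 this is at least $-(12+256+32)\ell$, which proves Eq. 12. ∎

## E PROOF OF THEOREMS 4 AND 5

### E.1 CONSISTENCY UNDER UNIFORM INTEGRABILITY

By Eq. 3, $R$ is finite and $R/N\to0$. Fix $B\ge1$ and put $\psi_\theta=\min\{q/p_\theta,B\}$. Under $p_\theta$, this variable lies in $[0,B]$ and has mean at most one. Hoeffding's lemma, Proposition 1 and the symmetry of $\mathbb J$ give

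$$\mathbb E_{\mathbb J}\psi_\theta(z_N)\le1+B\sqrt{R/(2N)}.$$

Define $u=\int\min\{q,Bp_\theta\}\,\pi(d\theta|S^n)$. Then $u\le q$ and $u\le B\hat p_n$. Since $1-1/t\le\log t$, we also have $\|q-u\|_1\le\omega(B)$. Bayes' rule gives

$$\mathbb E_{\mathbb J}[\psi_\theta(z_N)\,|\,S^n]=\int\frac{qu}{\hat p_n}\ge\int\frac{u^2}{\hat p_n}.$$

By Cauchy–Schwarz and expansion of the square,

$$\mathbb E\|u-\hat p_n\|_1^2\le\mathbb E\int\frac{(u-\hat p_n)^2}{\hat p_n}\le B\sqrt{R/(2N)}+2\omega(B).$$

Letting $n\to\infty$ and then $B\to\infty$ shows that $\mathbb E\|q-\hat p_n\|_1\to0$.

The function $t\mapsto\log_+(1/t)$ is convex, so $\int q\log_+(q/(B\hat p_n))\le\omega(B)$. Also $\min\{\log t,\log B\}\le B(1-1/t)$ for $t\ge1$. Together these give

$$\mathrm{KL}(q\|\hat p_n)\le\omega(B)+B\|q-\hat p_n\|_1 .$$

Take expectations and the same two limits. This proves Theorem 4(a). ∎

### E.2 INCONSISTENCY WITHOUT A TAIL CONDITION

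Let an observation be a pair $(x,y)$, where $x$ is an infinite sequence of fair bits under every intention. Under $q$, the bit $y$ is fair and independent of $x$.

Give prior mass $\frac12$ to independent coins for $y$, with uniformly distributed bias. This makes the prior support $q$. For $k\ge1$, put $n_k=2^{3k^2}$ and $w_k=c\,2^{-k^2}$, with $\sum_kw_k=\frac12$. Block $k$ has mass $w_k$, spread uniformly over the deterministic rules in which $y$ is a linear form over $\mathbb F_2$ in the first $n_k$ bits of $x$.

Take $n=n_k$, and consider the contributions to $p_M(S^n)/q^{\otimes n}(S^n)$ as $k\to\infty$.

- With probability at least $\prod_{j\ge1}(1-2^{-j})>\frac14$, the first $n$ bits of the $n$ inputs form an invertible matrix. Exactly one rule in block $k$ then fits, and it contributes $w_k$.
- Later blocks have expected total contribution $\sum_{j>k}w_j=o(w_k)$.
- Some rule in an earlier block fits with probability at most $k2^{n_{k-1}-n_k}=o(1)$.
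- If $s$ labels equal one, the coins contribute $2^{n-1}/\big((n+1)\binom ns\big)$. By Stirling's formula this is $O_P(n^{-1/2})=o_P(w_k)$.

So with probability at least $\frac14-o(1)$, one deterministic rule has posterior mass $1-o(1)$. The predictive law then gives mass $o(1)$ to the set where that rule fails. This set has $q$-probability $\frac12$, so $\mathbb E\,\mathrm{KL}(q\|\hat p_{n_k})\to\infty$. This proves Theorem 4(b). ∎

### E.3 ORDER-INVARIANT LLMS

Let $\mathbb M=p_M$ on $T$ demonstrations. Under $\mathbb J$, draw $z_{1:N}$ from $q^{\otimes N}$ and let the LLM generate the rest. Again $\mathrm{KL}(\mathbb J\|\mathbb M)=R$. Write $z_{-i}$ for all demonstrations except the $i$-th, and put

$$\psi_i=\frac{q(y_i|x_i)}{p_M(y_i|z_{-i},x_i)}\in[0,B],\qquad F=\frac1N\sum_{i\le N}\psi_i-\frac1{T-N}\sum_{i>N}\psi_i .$$

Summing over the generated demonstrations gives

$$\mathbb E_{\mathbb J}[\psi_N|z_{1:N}]=\frac{q(y_N|x_N)}{p_M(z_{1:N})}\sum_{z_{N+1:T}}p_M(z_{-N},x_N)=\frac{q(y_N|x_N)}{\hat p_n(y_N|x_N)}.$$

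The floor ensures that every nonzero term of this sum corresponds to a continuation of positive probability. By symmetry, $\mathbb E_{\mathbb J}\psi_i=1+\mathcal E_n$ for all $i\le N$.

For $i>N$, the density $d\mathbb J/d\mathbb M$ does not depend on $y_i$. The conditional law of $y_i$ given everything else is therefore the same under both laws, and $\mathbb E_{\mathbb J}\psi_i=1$. Thus $\mathbb E_{\mathbb J}F=\mathcal E_n$.

Under $\mathbb M$ the $\psi_i$ are exchangeable. Given their multiset, the smaller of the two groups is a sample without replacement of size $m=\min\{N,T-N\}$. The variable $F$ equals the deviation of that group's mean from the overall mean, times a fixed factor of absolute value at most two.

The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb E_{\mathbb M}e^{\lambda F}\le e^{\lambda^2B^2/(2m)}$. Proposition 1 gives $\mathcal E_n\le R/\lambda+\lambda B^2/(2m)$, and optimizing over $\lambda>0$ proves Theorem 5. ∎
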